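# Time-Consistent Open-Loop Solutions of Linear-Quadratic Mean-Field Stackelberg Games: Characterization and Sharp Solvability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the linear-quadratic time-inconsistent mean-field Stackelberg differential game of Moon and Yang, with continuous deterministic data and the usual definiteness conditions. Their existence theorem assumes that two systems of nonsymmetric Riccati differential equations (RDEs) are solvable, and it leaves uniqueness open. When the follower's RDEs are solvable, we prove that the leader's stationarity condition is necessary as well as sufficient. We then derive RDEs for the leader, which correct the earlier ones when the follower is time inconsistent. In every dimension, the two systems are solvable if and only if the game has an equilibrium for every initial pair and every additive noise intensity, and the equilibrium is then unique. For a scalar state we prove solvability on every horizon, with general discounting and both controls in the diffusion. This needs no further condition if the costs have no mean-field state terms, and it holds under explicit inequalities on the data otherwise. Finally, among controllable time-invariant systems with one nonzero drift input per player, we determine exactly those whose game is solvable for all horizons and all admissible costs.

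**Index Terms—** time inconsistency, Stackelberg differential games, open-loop equilibrium, mean-field costs, nonsymmetric Riccati equations.

## I. Introduction

A control problem is time consistent if a plan that is optimal today stays optimal when the problem is solved again from a later state. Two common modelling features destroy this property. The cost weights may depend on the time at which the cost is evaluated, as under nonexponential discounting. The cost may also depend nonlinearly on conditional expectations, called mean-field terms. Following Strotz [1], one then looks for an *equilibrium control*, from which no deviation over a short interval is profitable to first order.

For a single decision maker with linear-quadratic (LQ) data, open-loop equilibrium controls were introduced by Hu, Jin and Zhou [2]. Yong [3] studied them with mean-field terms and general discounting. Necessary and sufficient conditions appear in [4]–[6], and [4] proves uniqueness for a class of scalar problems. A Nash game of this type is treated in [7].

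In a Stackelberg game the leader announces a control and the follower responds to it. Precommitted open-loop solutions of stochastic LQ Stackelberg games were obtained in [8] and, with mean-field terms, in [9]. Moon and Yang [10] formulated the time-consistent counterpart. Their main result [10, Theorem 3 and Corollary 1] gives an equilibrium in feedback form, provided that two systems of nonsymmetric RDEs in two time variables are solvable. They checked this hypothesis numerically in two scalar examples. They left open whether the leader's stationarity condition is necessary, whether the equilibrium is unique, and when the RDEs are solvable.

Later work concerns neighbouring models. Ni, Liu and Zhang [11] characterize time-consistent open-loop solutions of deterministic discrete-time games with standard costs. Wang, Yong and Zhou [12] construct equilibrium strategies for controlled forward-backward systems and apply them to a Stackelberg example. Lü, Ma and Wang [13] prove global solvability for *closed-loop* equilibria with standard costs, in scalar cases and for one multidimensional class. Their equations are symmetric and have one time variable, and they record that the solvability of the equations in [10] remains unclear.

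### A. Problem Statement and Main Results of the Paper

We consider the game of [10], with continuous data and the same definiteness conditions. The main results are as follows.

1. If the follower's RDEs are solvable, the leader's stationarity condition is necessary and sufficient (Theorem 2).
2. If our RDEs for the leader are also solvable, the equilibrium exists and is unique among all square-integrable adapted controls (Theorem 3). Conversely, both systems are solvable if the game is solvable for every additive noise intensity. Zero intensity suffices for a scalar state or an uncontrolled diffusion (Theorem 4).
3. For a scalar state and any number of control inputs, the solvability hypothesis can be removed on every horizon (Theorem 5). No condition is needed in the absence of mean-field state weights. One inequality suffices if these weights are nonnegative. General weights are covered under additional sign and nondegeneracy conditions. Both examples of [10] are included.
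4. For controllable time-invariant systems with one nonzero drift input per player, we give necessary and sufficient conditions for the game to be solvable for all horizons and weights (Theorem 6). They force the state to be scalar, so item 3 cannot be extended within this class.

The leader's RDEs used here differ from those of [10]. Section IV explains why, and Example 2 shows that the feedback formula of [10] can fail to give an equilibrium. All references to [10] are to its arXiv version.

The stationarity conditions and the follower's RDEs are taken from [3], [10]. Proving uniqueness by subtracting a candidate feedback from an arbitrary equilibrium is an idea of [4]. The need to define diagonals of flows of backward stochastic differential equations (BSDEs) carefully was emphasized in [6].

Section II formulates the game. Sections III and IV treat the follower and the leader, and Section V treats solvability. Section VI contains examples, and Section VII concludes.

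*Notation:* $W$ is a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$, and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. The space of square-integrable progressively measurable processes is $\mathcal L^2$. We write $|x|_S^2=x^\top Sx$ and $\mathbb T=\{(s,t):0\le t\le s\le T\}$. A hat denotes a sum: $\widehat Q=Q+\bar Q$ for weights, and $\widehat P=P+Z$ for solutions of RDEs. The letter $\kappa$ denotes a positive constant that may change from line to line. Standard estimates for linear SDEs and BSDEs [14] are used without comment.

## II. Problem Statement

The state $x\in\mathbb R^n$ satisfies
$$dx=[Ax+B_1u+B_2v]\,ds+[Cx+D_1u+D_2v+\sigma]\,dW,\qquad x(\tau)=\xi. \tag{1}$$
The leader's control $u\in\mathbb R^{m_1}$ and the follower's control $v\in\mathbb R^{m_2}$ belong to $\mathcal L^2$. An *initial pair* consists of $\tau\in[0,T)$ and a square-integrable $\mathcal F_\tau$-measurable $\xi$. The matrices $A,B_i,C,D_i$ are deterministic, bounded and measurable in $s$. From Section V on they are continuous. The noise intensity $\sigma\in L^2([0,T],\mathbb R^n)$ is deterministic, and the model of [10] is the case $\sigma=0$.

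With $u_1=u$ and $u_2=v$, player $i$ evaluates at time $t$ the cost
$$\begin{aligned}J_i(t,x(t);u,v)=\mathbb E_t\Big[&\int_t^T\big(|x|^2_{Q_i(s,t)}+|\mathbb E_tx|^2_{\bar Q_i(s,t)}+|u_i|^2_{R_i(s,t)}+|\mathbb E_tu_i|^2_{\bar R_i(s,t)}\big)ds\\&+|x(T)|^2_{M_i(t)}+|\mathbb E_tx(T)|^2_{\bar M_i(t)}\Big].\end{aligned}\tag{2}$$
Throughout, the weights are symmetric and continuous, and
$$Q_i,\ \widehat Q_i,\ M_i,\ \widehat M_i\ge0,\qquad R_i,\ \widehat R_i>0,\qquad i=1,2. \tag{3}$$
Without arguments, $\widehat R_i$ means $\widehat R_i(s,s)$.

A *spike variation* $u^\epsilon$ of $u$ at $t$ equals some fixed $\tilde u\in\mathcal L^2$ on $[t,t+\epsilon)$ and equals $u$ afterwards. For random variables $X_\epsilon$, the statement $\liminf_{\epsilon\downarrow0}X_\epsilon\ge0$ means that their negative parts tend to zero in probability. The following is [10, Definition 2], with the dependence on $t$ written out.

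**Definition 1:** (i) A control $v$ is an *equilibrium response* to $u$ at $(\tau,\xi)$ if, for almost every $t\in[\tau,T)$ and every spike variation at $t$,
$$\liminf_{\epsilon\downarrow0}\epsilon^{-1}\big[J_2(t,x(t);u,v^\epsilon)-J_2(t,x(t);u,v)\big]\ge0 .$$
A *response map* assigns such a control $\alpha_\tau[u,\xi]$ to every $(\tau,\xi,u)$.

(ii) A pair $(u,v)$ with $v=\alpha_\tau[u,\xi]$ is a *time-consistent Stackelberg equilibrium* at $(\tau,\xi)$ if, for almost every $t\in[\tau,T)$ and every spike variation at $t$,
$$\liminf_{\epsilon\downarrow0}\epsilon^{-1}\big[J_1(t,x(t);u^\epsilon,\alpha_t[u^\epsilon,x(t)])-J_1(t,x(t);u,v)\big]\ge0 .$$

(iii) The game is *solvable* if there is a response map and an equilibrium at every initial pair.

## III. Follower's Equilibrium Control

For each $t\in[\tau,T]$, consider the BSDE on $[t,T]$
$$\begin{cases}dp(s,t)=-\big[A^\top p+C^\top q+Q_2(s,t)x+\bar Q_2(s,t)\mathbb E_tx\big]ds+q(s,t)\,dW,\\ p(T,t)=M_2(t)x(T)+\bar M_2(t)\mathbb E_tx(T).\end{cases}\tag{4}$$
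The process $q(\cdot,t)$ is defined only almost everywhere, so $q(s,s)$ needs a definition. We call $q^\circ\in\mathcal L^2$ the *diagonal* of $q$ if there are $\nu\in\mathcal L^2$ and a modulus of continuity $\omega$ such that, for each $t$,
$$|q(s,t)-q^\circ(s)|\le\omega(s-t)\nu(s)\quad\text{a.e. on }[t,T]\times\Omega. \tag{5}$$
Letting rational $t$ increase to $s$ shows that the diagonal is unique. It exists by Lemma 1 in Appendix A, and we denote it by $q(s,s)$.

**Proposition 1:** A control $v$ is an equilibrium response to $u$ if and only if
$$\widehat R_2v(s)+B_2^\top p(s,s)+D_2^\top q(s,s)=0\quad\text{a.e.} \tag{6}$$

The follower's RDEs [10, (17)] for $P(s,t)$ and $Z(s,t)$ are
$$\begin{cases}-\partial_sP=A^\top P+PH+C^\top P\bar H+Q_2,& P(T,t)=M_2(t),\\ -\partial_sZ=A^\top Z+ZH+\bar Q_2,& Z(T,t)=\bar M_2(t),\end{cases}\tag{7}$$
where $H=A+B_2\Theta$, $\bar H=C+D_2\Theta$ and
$$\Theta(s)=-S^{-1}\big[B_2^\top\widehat P(s,s)+D_2^\top P(s,s)C\big],\qquad S(s)=\widehat R_2+D_2^\top P(s,s)D_2 .$$
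We call (7) *solvable* if it has a solution that is continuous on $\mathbb T$ with $S^{-1}$ bounded. In that case put
$$\Gamma=-S^{-1}D_2^\top P(s,s)D_1,\qquad F=B_1+B_2\Gamma,\qquad \bar F=D_1+D_2\Gamma .$$

**Theorem 1:** Suppose that (7) is solvable. At every initial pair, each $u$ has exactly one equilibrium response, and
$$v=\Theta x+\Gamma u-S^{-1}D_2^\top P(s,s)\sigma+r, \tag{8}$$
where $r$ is linear in $(u,\sigma)$ and does not depend on $\xi$. Let $u$ be changed by a process $\delta$ supported in $[t,t+\epsilon)$, with $\epsilon$ small. Then the change $\delta r$ vanishes after $t+\epsilon$, and
$$\mathbb E_t\int_t^{t+\epsilon}|\delta r|^2ds\le\kappa\epsilon\,\mathbb E_t\int_t^{t+\epsilon}|\delta|^2ds. \tag{9}$$

*Proof:* Proposition 1 and Theorem 1 are proved in Appendix B. ∎

The term $r$ is the follower's anticipation of the leader's future actions. Estimate (9) makes it negligible in a spike variation, which is the key to the next section.

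## IV. Leader's Equilibrium Control

Let $(y,z)$ solve (4) with $(A,C)$ replaced by $(H,\bar H)$ and with the leader's weights in place of the follower's.

**Theorem 2:** Suppose that (7) is solvable. A pair $(u,v)$ is a time-consistent Stackelberg equilibrium if and only if it satisfies (6) and
$$\widehat R_1u(s)+F^\top y(s,s)+\bar F^\top z(s,s)=0\quad\text{a.e.} \tag{10}$$

*Proof:* See Appendix B. ∎

To decouple (6) and (10), set
$$(A_1,C_1,F_1,\bar F_1)=(H,\bar H,F,\bar F),\qquad (A_2,C_2,F_2,\bar F_2)=(A,C,B_2,D_2).$$
The leader's RDEs are, for $i=1,2$,
$$\begin{cases}-\partial_sP_i=A_i^\top P_i+P_iA_K+C_i^\top P_iC_K+Q_i,& P_i(T,t)=M_i(t),\\ -\partial_sZ_i=A_i^\top Z_i+Z_iA_K+\bar Q_i,& Z_i(T,t)=\bar M_i(t),\\ \widehat R_iK_i+F_i^\top\widehat P_i(s,s)+\bar F_i^\top P_i(s,s)C_K=0,\end{cases}\tag{11}$$
where $A_K=A+B_1K_1+B_2K_2$ and $C_K=C+D_1K_1+D_2K_2$. We call (11) *solvable* if it has a solution with $P_i,Z_i$ continuous on $\mathbb T$ for which
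$$N(s)=I+\sum_{i=1}^2D_i\widehat R_i^{-1}\bar F_i^\top P_i(s,s)$$
has a bounded inverse. The last line of (11) then determines bounded gains $K_1(s),K_2(s)$.

**Theorem 3:** Suppose that (7) and (11) are solvable. Then every initial pair has exactly one time-consistent Stackelberg equilibrium. It is
$$u=K_1x+\theta_1,\qquad v=K_2x+\theta_2,$$
where $\theta_1,\theta_2$ are deterministic and vanish if $\sigma=0$. Its restriction to $[t,T]$ is the equilibrium at $(t,x(t))$.

*Proof:* See Appendix B. ∎

In [10, (12)] the adjoint is written as $p=Px+Z\mathbb E_tx+h(s)$. The BSDE for $h$ has coefficients that depend on $t$, so in general $h=h(s,t)$, and the follower's action at time $s$ involves $h(s,s)$. The leader's RDEs in [10] come from a state equation driven by $h(s,t)$ instead. By (9) this does not affect condition (10), but it does change the feedback gain.

## V. Solvability of the Coupled RDEs

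From now on $A,B_i,C,D_i$ are continuous.

**Theorem 4:** (a) Systems (7) and (11) have at most one solution, and both are solvable on some interval $[\tau,T]$ with $\tau<T$.

(b) Both are solvable on $[0,T]$ if and only if the game is solvable for every $\sigma\in L^2([0,T],\mathbb R^n)$.

(c) Suppose that $n=1$, or $D_1=D_2=0$, or $Q_i=M_i=0$ for $i=1,2$. Then solvability of the game for $\sigma=0$ is enough in (b).

*Proof:* See Appendix C. ∎

For $n=1$ and arbitrary $m_1,m_2$, define the scalar functions
$$b_i=B_i\widehat R_i^{-1}B_i^\top,\quad e_i=B_i\widehat R_i^{-1}D_i^\top,\quad d_i=D_i\widehat R_i^{-1}D_i^\top,\quad e_0=d_2e_1-d_1e_2 .$$
We use two conditions, each imposed at every time:

- **(C1)** $e_1e_2\le\min\{b_1d_2,\ b_2d_1\}$.
- **(C2)** No two of $-C,e_0,e_1,e_2$ have strictly opposite signs, and $|Ce_i|\le\kappa d_i$ for $i=1,2$ and some constant $\kappa$.

Condition (C1) holds whenever $e_1e_2\le0$, in particular if at most one player controls the diffusion. The bound in (C2) is automatic if each $D_i$ is either identically zero or nowhere zero. Both conditions hold if $D_1=D_2=0$.

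**Theorem 5:** Let $n=1$ and let $T>0$ be arbitrary. Assume one of the following:

(i) $\bar Q_i=0$ and $\bar M_i=0$ for $i=1,2$;

(ii) $\bar Q_i\ge0$ and $\bar M_i\ge0$ for $i=1,2$, and (C1) holds;

(iii) (C1) and (C2) hold.

Then (7) and (11) are solvable. Consequently, every initial pair has exactly one time-consistent Stackelberg equilibrium.

*Proof:* We treat (11), assuming that (7) has been solved. The same argument solves (7) first: delete the leader, and use $\pi_0=0$ in the formulas below.

Write $a=A_K$ and $c=C_K$. Let $\pi_i,\zeta_i$ be the diagonal values of $P_i,Z_i$, let $\pi_0,\zeta_0$ be those of $P,Z$, and put $\widehat\pi_i=\pi_i+\zeta_i$. With $\rho=(1+d_2\pi_0)^{-1}$ and $\gamma=\rho e_2\pi_0$, the definitions give
$$F=B_1-\gamma D_1,\qquad\bar F=\rho D_1,\qquad\bar H=\rho(C-e_2\widehat\pi_0).$$
These functions are bounded, and $\rho$ is bounded away from zero.

Consider the maximal solution of (11), given by Lemma 4 in Appendix C. For fixed $t$, the functions $P_i$ and $Z_i$ solve scalar linear equations with respective backward growth rates
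$$A_i+a+C_ic\qquad\text{and}\qquad A_i+a. \tag{12}$$
Hence $P_i\ge0$ and $N=1+\rho d_1\pi_1+d_2\pi_2\ge1$. By Lemma 4 it suffices to bound $\pi_i$ and $\zeta_i$.

*Step 1: a bound on $\zeta_1,\zeta_2$ gives a bound on $\pi_1,\pi_2$.* Put
$$A'=A-(b_1-\gamma e_1)\zeta_1-b_2\zeta_2,\qquad C'=C-(e_1-\gamma d_1)\zeta_1-e_2\zeta_2,\qquad\tilde c=\rho c-\gamma .$$
The last line of (11) gives
$$\begin{aligned}a&=A'-\pi_1(b_1+e_1\tilde c)-\pi_2(b_2+e_2c),\\ c&=C'-\pi_1(e_1+d_1\tilde c)-\pi_2(e_2+d_2c).\end{aligned}\tag{13}$$
Let $\delta_i=b_id_i-e_i^2\ge0$. Multiply the second equation by $\tilde c=\rho(c-e_2\pi_0)$ and add the first. This yields
$$a+\tilde c\,(c-C')=A'-\pi_1(b_1+2e_1\tilde c+d_1\tilde c^2)-\rho\pi_2(b_2+2e_2c+d_2c^2+\pi_0\delta_2)\le A'. \tag{14}$$
If the $\zeta_i$ are bounded, so are $A'$ and $C'$. Then
$$a+C_ic\le A'-(\rho c-\gamma)(c-C')+C_ic\le\kappa ,$$
because the quadratic in $c$ has leading coefficient $-\rho$. By (12), the $\pi_i$ are bounded.

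This proves case (i), where $\zeta_i=0$. In the other cases it remains to bound $a$ from above, since (12) then bounds the $\zeta_i$.

*Step 2: a formula for $a$.* Solving (13) gives
$$Nc=C-\rho(e_1+\pi_0e_0)\widehat\pi_1-e_2\widehat\pi_2,\qquad a=A-\mu C-f_1\widehat\pi_1-f_2\widehat\pi_2, \tag{15}$$
where
$$\mu=\frac{\rho e_1\pi_1+e_2\pi_2}{N},\qquad f_1=b_1-(\gamma+\mu)e_1+\gamma\mu d_1,\qquad f_2=b_2-\mu e_2 .$$
Put $\chi_1=b_1d_2-e_1e_2$, $\chi_2=b_2d_1-e_1e_2$ and $\delta_0=b_1d_2^2-2e_1e_2d_2+d_1e_2^2\ge0$. Expansion gives
$$Nf_1=\rho\big[b_1+(\pi_0+\pi_2)\chi_1+\pi_1\delta_1+\pi_0\pi_2\delta_0\big],\qquad Nf_2=b_2+\rho\pi_1\chi_2+\pi_2\delta_2 .$$
Thus (C1) implies $f_1,f_2\ge0$.

*Step 3: case (ii).* Here $\zeta_i\ge0$. The quantities $\mu,f_1,f_2$ do not involve $\zeta_1,\zeta_2$. So (15) gives $a\le a^0$, where $(a^0,c^0)$ solves (13) with $\zeta_1=\zeta_2=0$. By (14),
$$a^0\le A-(\rho c^0-\gamma)(c^0-C)\le\kappa .$$

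*Step 4: case (iii).* Adding the equations for $P_i$ and $Z_i$ gives
$$-\partial_s\widehat P_i=(A_i+a)\widehat P_i+C_ic\,P_i+\widehat Q_i,\qquad\widehat P_i(T,t)=\widehat M_i(t).$$
The present step, applied first to (7), gives $\widehat\pi_0\ge0$. By (C2), (15) and the formula for $\bar H$, each $C_ic$ is an affine function of $(\widehat\pi_1,\widehat\pi_2)$ with nonnegative continuous coefficients.

Variation of constants therefore shows that $(\widehat\pi_1,\widehat\pi_2)$ solves a linear Volterra equation with nonnegative kernel and nonnegative free term. Its Neumann series converges on compact subintervals, so $\widehat\pi_i\ge0$. Also $|\mu C|\le\kappa$ by (C2). Now (15) gives $a\le A+\kappa$. ∎

The result extends to one controlled mode driven by any number of uncontrolled ones.

**Corollary 1:** Let $n$ be arbitrary. Suppose that the first coordinate axis contains the ranges of $B_i(s),D_i(s)$ and is invariant under $A(s),C(s)$. If the restriction of the data to this axis satisfies (i), (ii) or (iii), the conclusion of Theorem 5 holds.

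*Proof:* In (7), and then in (11), the gains involve only the first rows of the unknown matrices, and these rows satisfy closed equations. Their first entries solve the scalar RDEs, which also determine the invertibility of $S$ and $N$. Their other entries then solve linear Volterra equations. Once the gains are known, the remaining rows solve linear ODEs. ∎

We now show that the conditions of Theorem 5 are exact for time-invariant systems with one input per player.

**Theorem 6:** Let $\sigma=0$ and $m_1=m_2=1$. Let $A,B_i,C,D_i$ be constant, with $B_1\ne0$, $B_2\ne0$ and $(A,[B_1\ B_2])$ controllable.

(a) The game is solvable for every $T$ and all weights satisfying (3) if and only if
$$n=1,\qquad CB_1D_1\le0,\qquad CB_2D_2\le0,\qquad D_1D_2(B_1D_2-B_2D_1)=0 .$$

(b) It is solvable for every $T$ and all such weights with $\bar Q_i,\bar M_i\ge0$ if and only if $n=1$ and
$$B_1B_2D_1D_2\le0\qquad\text{or}\qquad B_1D_2=B_2D_1 .$$

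When the conditions hold, the equilibrium is unique. When they fail, there are a horizon and weights in the stated class for which the follower has a unique response to every control, but some initial pair has no equilibrium.

*Proof:* See Appendix D. ∎

## VI. Examples

**Example 1:** The two resource-allocation games of [10, Section V] are scalar and have nonnegative mean-field weights. In Case I, $D_1=D_2=0$. In Case II, $(B_1,D_1)=(-0.3,0.7)$ and $(B_2,D_2)=(1,0.2)$, so $e_1e_2<0$. By Theorem 5(ii), both games have a unique equilibrium on every horizon.

**Example 2:** Let $n=1$, $A=C=D_i=\sigma=0$, $B_i=R_i=1$, $M_1=1$ and $M_2(t)=t$, with all other weights zero. Put
$$m(t)=1+\int_t^Ts\,ds,\qquad\psi(t)=m(t)+\int_t^T\frac{ds}{m(s)}.$$
Substitution shows that (7) and (11) are solved by
$$P(s,t)=\frac t{m(s)},\qquad P_1(s,t)=\frac1{m(s)\psi(s)},\qquad P_2(s,t)=\frac t{\psi(s)}.$$
Hence $H=-t/m$, $K_1=-1/(m\psi)$ and $K_2=-t/\psi$.

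For these data the equations of [10, Appendix C] give $\mathcal Z=0$ and
$$-\partial_s\mathcal P=\mathcal A^\top\mathcal P+\mathcal P\mathcal A+\mathcal P\begin{bmatrix}0&-1\\1&0\end{bmatrix}\mathcal P-\begin{bmatrix}\mathcal P_{11}\\ \mathcal P_{21}+P\end{bmatrix}\begin{bmatrix}1&0\end{bmatrix}\mathcal P(s,s),$$
with $\mathcal A=\operatorname{diag}(H,-P)$ and $\mathcal P(T,t)=\operatorname{diag}(1,0)$. For small $T$, Picard iteration gives a unique continuous solution, and [10, Theorem 3] proposes the control $u(t)=-\mathcal P_{11}(t,t)x(t)$.

The second column of $\mathcal P$ vanishes by Gronwall's inequality. So does the second row at $t=0$, because $P(s,0)=0$. Therefore
$$\mathcal P_{11}(0,0)=\exp\int_0^T\big(2H(s)-\mathcal P_{11}(s,s)\big)ds,\qquad -K_1(0)=\exp\int_0^T(H+K_1+K_2)\,ds .$$
If the proposed control were an equilibrium at $(0,1)$, Theorem 3 would give $\mathcal P_{11}(t,t)=-K_1(t)$ for all $t$. The two formulas would then give $\int_0^TH\,ds=\int_0^TK_2\,ds$. This is false, since $\psi>m$ on $[0,T)$.

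## VII. Conclusions

Under solvability of the follower's RDEs, two stationarity conditions characterize the time-consistent equilibria of the game in [10]. Systems (7) and (11) are solvable exactly when the game is solvable for every additive noise intensity, and the equilibrium is then unique. Theorem 5 removes the solvability hypothesis for a scalar state under explicit conditions. Theorem 6 shows that these conditions are exact for controllable time-invariant systems with one nonzero drift input per player. We have not proved their necessity for time-varying or multi-input systems, and random coefficients are not covered.

## Appendix A: Flows of BSDEs and Decoupling

Write $\|f\|_{t,\beta}^2=\mathbb E_t\int_t^Te^{\beta(s-t)}|f(s)|^2ds$.

**Lemma 1:** Let $\mathbf A,\mathbf C,\Lambda,\bar\Lambda$ be deterministic, bounded and measurable. Assume that $\Lambda(s,t),\bar\Lambda(s,t)$ are uniformly continuous in $t$, uniformly in $s$, and that $\mathbf M,\bar{\mathbf M}$ are continuous. Given $f\in\mathcal L^2$ and a square-integrable $\eta$, let $(h,l)(\cdot,t)$ solve
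$$dh=-\big[\mathbf A^\top h+\mathbf C^\top l+\Lambda(s,t)f+\bar\Lambda(s,t)\mathbb E_tf\big]ds+l\,dW,\qquad h(T,t)=\mathbf M(t)\eta+\bar{\mathbf M}(t)\mathbb E_t\eta .$$
Then $h$ is mean-square continuous in $(s,t)$, and $l$ has a diagonal. If $\eta=0$, the diagonals satisfy
$$\|h^\circ\|_{t,\beta}^2+\|l^\circ\|_{t,\beta}^2\le\kappa\beta^{-1}\|f\|_{t,\beta}^2\qquad\text{for all }t\text{ and all }\beta>0. \tag{A.1}$$

*Proof:* By linearity we treat the barred and unbarred data separately. For the barred data, $l=0$ and
$$h(s,t)=\mathbb E_t\Big[\Phi(T,s)^\top\bar{\mathbf M}(t)\eta+\int_s^T\Phi(r,s)^\top\bar\Lambda(r,t)f(r)\,dr\Big],$$
where $\Phi$ is the transition matrix of $\mathbf A$. This is mean-square continuous because the filtration is Brownian.

For the unbarred data, continuity of $h$ follows from the stability estimate for BSDEs. Expand $\Lambda=\sum_j\Lambda_jE_j$ and $\mathbf M=\sum_j\mathbf M_jE_j$ in matrix units $E_j$. Let $(h_j,l_j)(\cdot\,;r)$ solve the homogeneous BSDE with terminal value $E_jf(r)$ at time $r$. Picard iteration provides versions that are jointly measurable in $r$, and
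$$\mathbb E_t\int_t^r\big(|h_j(s;r)|^2+|l_j(s;r)|^2\big)ds\le\kappa\,\mathbb E_t|f(r)|^2. \tag{A.2}$$
Let $(h_j^T,l_j^T)$ solve the same BSDE with terminal value $E_j\eta$ at $T$. By the stochastic Fubini theorem,
$$l(s,t)=\sum_j\mathbf M_j(t)l_j^T(s)+\sum_j\int_s^T\Lambda_j(r,t)l_j(s;r)\,dr,$$
and likewise for $h$. Setting $t=s$ on the right defines $l^\circ$. Then (5) holds with $\nu(s)=\sum_j\big(|l_j^T(s)|+\int_s^T|l_j(s;r)|\,dr\big)$.

Finally, the Cauchy–Schwarz inequality gives
$$e^{\beta s}\Big(\int_s^T\varphi(r)\,dr\Big)^2\le\beta^{-1}\int_s^Te^{\beta r}\varphi(r)^2dr .$$
Apply this to both representations, integrate in $s$, and use (A.2) to obtain (A.1). ∎

Both stationarity systems are instances of the following system for a control $w$:
$$\begin{cases}dx=(Ax+Bw+b)\,ds+(Cx+Dw+\varsigma)\,dW,\qquad x(\tau)=\xi,\\ d\mathbf p=-\big[\mathbf A^\top\mathbf p+\mathbf C^\top\mathbf q+\mathbf Qx+\bar{\mathbf Q}\mathbb E_tx\big]ds+\mathbf q\,dW,\\ \mathbf p(T,t)=\mathbf M(t)x(T)+\bar{\mathbf M}(t)\mathbb E_tx(T),\\ \mathbf Rw+\mathbf B^\top\mathbf p(s,s)+\mathbf D^\top\mathbf q(s,s)=0 .\end{cases}\tag{A.3}$$
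The *follower's instance* is (6). It has $w=v$, $b=B_1u$, $\varsigma=D_1u+\sigma$, $\mathbf A=A$, $\mathbf C=C$, $\mathbf B=B=B_2$, $\mathbf D=D=D_2$, $\mathbf R=\widehat R_2$ and the follower's state weights.

The *joint instance* is (6) together with (10). It has $w=(u,v)$, $\mathbf p=(y,p)$, $b=0$, $\varsigma=\sigma$, $B=[B_1\ B_2]$ and $D=[D_1\ D_2]$. The matrices $\mathbf A,\mathbf C,\mathbf B,\mathbf D,\mathbf R$ are block diagonal with blocks $A_i,C_i,F_i,\bar F_i,\widehat R_i$, and the two players' state weights are stacked.

In these two instances, (7) and (11) become
$$\begin{cases}-\partial_s\mathbf P=\mathbf A^\top\mathbf P+\mathbf P(A+BK)+\mathbf C^\top\mathbf P(C+DK)+\mathbf Q,&\mathbf P(T,t)=\mathbf M(t),\\ -\partial_s\mathbf Z=\mathbf A^\top\mathbf Z+\mathbf Z(A+BK)+\bar{\mathbf Q},&\mathbf Z(T,t)=\bar{\mathbf M}(t),\\ \mathbf SK+\mathbf B^\top\widehat{\mathbf P}(s,s)+\mathbf D^\top\mathbf P(s,s)C=0,\end{cases}\tag{A.4}$$
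where $\mathbf S=\mathbf R+\mathbf D^\top\mathbf P(s,s)D$. With $\mathbf N=I+D\mathbf R^{-1}\mathbf D^\top\mathbf P(s,s)$ we have $\det\mathbf S=\det\mathbf R\det\mathbf N$. So solvability includes boundedness of $\mathbf S^{-1}$ in both instances.

**Lemma 2:** Suppose that (A.4) is solvable on $[\tau,T]$. For all $\xi$ and all $b,\varsigma\in\mathcal L^2$, system (A.3) has exactly one solution. It is
$$w=Kx+\theta,\qquad\theta=-\mathbf S^{-1}\mathbf D^\top\mathbf P(s,s)\varsigma+r,$$
where $r$ is linear in $(b,\varsigma)$ and does not depend on $\xi$. For some $\beta_0$,
$$\|r\|^2_{t,\beta}\le\kappa\beta^{-1}\|(b,\varsigma)\|^2_{t,\beta},\qquad t\in[\tau,T],\quad\beta\ge\beta_0. \tag{A.5}$$
If $b,\varsigma$ are deterministic, then $\theta$ is deterministic and $\mathbf q(s,s)=\mathbf P(s,s)(Cx+Dw+\varsigma)$.

*Proof:* The map $w\mapsto\theta=w-Kx$ is a bijection of $\mathcal L^2$. For any $w$, put
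$$h=\mathbf p-\mathbf Px-\mathbf Z\mathbb E_tx,\qquad l=\mathbf q-\mathbf P(Cx+Dw+\varsigma).$$
Itô's formula and (A.4) give $h(T,t)=0$ and
$$dh=-\big[\mathbf A^\top h+\mathbf C^\top l+\mathbf P(B\theta+b)+\mathbf C^\top\mathbf P(D\theta+\varsigma)+\mathbf Z\mathbb E_t(B\theta+b)\big]ds+l\,dW .$$
The state has dropped out. Taking diagonals, the last line of (A.3) becomes
$$\theta=-\mathbf S^{-1}\big[\mathbf D^\top\mathbf P(s,s)\varsigma+\mathbf B^\top h^\circ+\mathbf D^\top l^\circ\big].$$
By (A.1) with $f=(B\theta+b,D\theta+\varsigma)$, the right side is a contraction in $\theta$ for the norm $(\mathbb E\|\cdot\|^2_{\tau,\beta})^{1/2}$ when $\beta$ is large. This gives existence, uniqueness and linearity.

For large $\beta$ the same estimate gives $\|\theta\|_{t,\beta}\le\kappa\|(b,\varsigma)\|_{t,\beta}$, and a second application gives (A.5). For deterministic data the iteration preserves deterministic $\theta$, and then $l=0$. ∎

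## Appendix B: Proofs of Proposition 1 and Theorems 1–3

In this appendix, $\|f\|^2=\mathbb E_t\int_t^{t+\epsilon}|f|^2ds$.

**Lemma 3:** Fix a player $i$, a control pair with state $x$, and bounded deterministic $\mathbf A,\mathbf B,\mathbf C,\mathbf D$. Suppose that each change $\delta$ of $u_i$ supported in $[t,t+\epsilon)$ changes the state by $\delta x$, where
$$d\,\delta x=(\mathbf A\,\delta x+\mathbf B\delta+r_1)\,ds+(\mathbf C\,\delta x+\mathbf D\delta+r_2)\,dW,\qquad\delta x(t)=0 .$$
Assume that $r_1,r_2$ vanish after $t+\epsilon$ and that $\|r_j\|^2\le\kappa\epsilon\|\delta\|^2$ for small $\epsilon$. Let $(p,q)$ solve (4) with $(\mathbf A,\mathbf C)$ and the weights of player $i$, and put
$$g=\widehat R_iu_i+\mathbf B^\top p(s,s)+\mathbf D^\top q(s,s).$$
Then the cost change $\Delta J$ satisfies $\liminf_{\epsilon\downarrow0}\Delta J/\epsilon\ge0$ for almost every $t$ and all spike variations if and only if $g=0$ a.e.

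*Proof:* Expand (2) and apply Itô's formula to $\langle p(\cdot,t),\delta x\rangle$. This gives
$$\Delta J=2\mathbb E_t\int_t^{t+\epsilon}\big[\langle\lambda(s,t),\delta\rangle+\langle p,r_1\rangle+\langle q,r_2\rangle\big]ds+\mathcal Q,$$
where $\mathcal Q$ is the cost (2) of $(\delta x,\delta)$ and
$$\lambda(s,t)=R_i(s,t)u_i(s)+\bar R_i(s,t)\mathbb E_tu_i(s)+\mathbf B^\top p(s,t)+\mathbf D^\top q(s,t).$$
The identity $\mathbb E_t|X|_R^2+|\mathbb E_tX|^2_{\bar R}=\mathbb E_t|X-\mathbb E_tX|_R^2+|\mathbb E_tX|^2_{\widehat R}$ and (3) give $\mathcal Q\ge\kappa^{-1}\|\delta\|^2$. The SDE estimate gives $\mathcal Q\le\kappa\|\delta\|^2$. Put
$$\varrho_\epsilon^2=\epsilon^{-1}\|\lambda(\cdot,t)-g(t)\|^2+\|p(\cdot,t)\|^2+\|q(\cdot,t)\|^2 .$$
By the Cauchy–Schwarz inequality,
$$\Big|\Delta J-2\mathbb E_t\int_t^{t+\epsilon}\langle g(t),\delta\rangle\,ds-\mathcal Q\Big|\le\kappa\sqrt\epsilon\,\varrho_\epsilon\|\delta\|. \tag{B.1}$$

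Almost every $t$ is a mean-square Lebesgue point of $u_i$, $g$ and the process $\nu$ in (5), viewed as $L^2(\Omega)$-valued functions. At such a point, $\mathbb E\varrho_\epsilon^2\to0$. This follows from the continuity of the weights, Lemma 1, and the inequality $\mathbb E|u_i(s)-\mathbb E_tu_i(s)|^2\le\mathbb E|u_i(s)-u_i(t)|^2$.

If $g(t)=0$, minimizing over $\|\delta\|$ in (B.1) gives $\Delta J/\epsilon\ge-\kappa\varrho_\epsilon^2$ for every $\delta$. Conversely, let $\kappa$ serve both in (B.1) and in the upper bound on $\mathcal Q$. Choosing $\delta=-\kappa^{-1}g(t)$ on $[t,t+\epsilon)$ gives
$$\Delta J/\epsilon\le-\kappa^{-1}|g(t)|^2+\varrho_\epsilon|g(t)| .$$
So the equilibrium inequality forces $g(t)=0$ almost surely. ∎

*Proof of Proposition 1:* Apply Lemma 3 with $(\mathbf A,\mathbf B,\mathbf C,\mathbf D)=(A,B_2,C,D_2)$ and $r_1=r_2=0$. ∎

*Proof of Theorem 1:* Proposition 1 and the follower's instance of Lemma 2 give existence, uniqueness and (8). Estimate (A.5) at time $t+\epsilon$ shows that $\delta r$ vanishes afterwards. At time $t$ with $\beta=1/\epsilon$, it gives (9). ∎

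*Proof of Theorem 2:* Condition (6) is preserved under restriction to $[t,T]$. Hence $v=\alpha_\tau[u,\xi]$ restricts to $\alpha_t[u,x(t)]$. By (8), a change $\delta$ of $u$ produces $\delta v=\Theta\,\delta x+\Gamma\delta+\delta r$. By (9), Lemma 3 applies with $(\mathbf A,\mathbf B,\mathbf C,\mathbf D)=(H,F,\bar H,\bar F)$, $r_1=B_2\delta r$ and $r_2=D_2\delta r$. ∎

*Proof of Theorem 3:* By Theorem 2, the equilibria are exactly the solutions of the joint instance of (A.3). Apply Lemma 2, and note that solutions of (A.3) restrict to solutions on $[t,T]$. ∎

## Appendix C: Proof of Theorem 4

**Lemma 4:** For continuous coefficients, each instance of (A.4) has a unique maximal solution. It is defined either on $[0,T]$ or on $(\tau_*,T]$ with $0\le\tau_*<T$. In the second case, if $K\in L^2(\tau_*,T)$, then $\mathbf P,\mathbf Z$ extend continuously to $\tau_*$ and $\mathbf N(\tau_*)$ is singular.

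*Proof:* We first check that $\mathbf N(T)$ is invertible. At time $T$ put $G_i=D_i\widehat R_i^{-1}D_i^\top$. A product of two positive semidefinite matrices has nonnegative eigenvalues, so $L=(I+G_2M_2)^{-1}$ exists. This settles the follower's instance. In the joint instance $\bar F(T)=LD_1(T)$, and
$$\mathbf N(T)L=I+G_1(L^\top M_1L)$$
is invertible for the same reason.

For a given square-integrable $K$, the equations for $\mathbf P,\mathbf Z$ are linear and have a unique jointly continuous solution. Suppose that (A.4) is solved on $[\tau,T]$, where $0<\tau\le T$. Extend $K$ to $[\tau-\epsilon,\tau]$ with values in the unit ball about $K(\tau)$.

On this interval the diagonals of $\mathbf P,\mathbf Z$ tend to their values at $\tau$ as $\epsilon\to0$, uniformly in the extension. They are also Lipschitz in the extension, in the supremum norm, with constant $O(\epsilon)$. For small $\epsilon$, solving the last line of (A.4) for $K$ therefore defines a contraction of the set of such extensions. This gives a unique continuation, and hence a unique maximal solution.

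If $K\in L^2(\tau_*,T)$, the linear equations extend $\mathbf P,\mathbf Z$ to $\tau_*$. If $\mathbf N(\tau_*)$ were invertible, $K$ would extend too, contradicting maximality. ∎

*Proof of Theorem 4:* Part (a) is Lemma 4, and the forward implication in (b) is Theorem 3.

For the converse, suppose that the game is solvable for every $\sigma$. By Proposition 1 with $u=0$, the follower's instance of (A.3) has a solution for every initial pair, with $b=0$ and $\varsigma=\sigma$. We show that this property forces (A.4) to be solvable. Once (7) is solved, Theorem 2 gives the same property for the joint instance, and the same argument applies.

Suppose that the maximal interval is $(\tau_*,T]$. Take $\sigma=0$, and start at $\tau_*$ from each coordinate vector, obtaining solutions $(x^j,w^j)$. Lemma 2 on compact subintervals gives $w^j=Kx^j$. Hence
$$[\mathbb Ew^1\cdots\mathbb Ew^n]=K\,[\mathbb Ex^1\cdots\mathbb Ex^n].$$
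The last matrix is continuous and equals $I$ at $\tau_*$. Thus $K\in L^2(\tau_*,T)$, and $\mathbf N(\tau_*)$ is singular by Lemma 4.

This already proves (c). Indeed, $\mathbf N\ge1$ if $n=1$, as shown after (12), and $\mathbf N=I$ in the other two cases.

In general, choose a unit vector $\eta$ with $\eta^\top\mathbf N(\tau_*)=0$. Choose disjoint intervals $I_k\subset(\tau_*,T)$ with $0<|I_k|\le8^{-k}$ on which $|\eta^\top\mathbf N|\le2^{-k}$. Set
$$\sigma=\eta\sum_{k\ge1}2^{-k}|I_k|^{-1/2}\mathbf 1_{I_k}\in L^2 .$$
Take a solution starting at $\tau_*$, and let $\vartheta=Cx+Dw+\sigma\in\mathcal L^2$. Lemma 2 gives $\mathbf q(s,s)=\mathbf P(s,s)\vartheta$ on $(\tau_*,T]$, so (A.3) implies
$$\mathbf N\vartheta=\sigma+Cx-D\mathbf R^{-1}\mathbf B^\top\mathbf p(s,s).$$
The last two terms have bounded expectations. On $I_k$ we have $|\sigma|\ge2^{k/2}$, so $2^{-k}|\mathbb E\vartheta|\ge|\sigma|/2$ there for large $k$. Then $\int_{I_k}|\mathbb E\vartheta|^2ds\ge1/4$ for all large $k$, contradicting $\vartheta\in\mathcal L^2$. ∎

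## Appendix D: Proof of Theorem 6

### A. Sufficiency

For $n=m_1=m_2=1$, condition (C1) reads
$$(B_1D_2)(B_2D_1)\le\min\{(B_1D_2)^2,(B_2D_1)^2\}.$$
This is equivalent to the condition in (b). Under the conditions in (a), (C1) holds, and also $e_0=0$, $e_1e_2\ge0$ and $Ce_i\le0$. So (C2) holds as well. Theorem 5 applies in both cases.

For necessity, Theorems 1 and 4(c) reduce the task to finding weights for which (7) is solvable and (11) is not. We always take $Q_i=\bar Q_i=0$ and $\bar R_i=0$.

### B. Necessity for $n=1$

Take $R_i=B_i^2$ and rescale the controls, so that $B_i=R_i=1$. This replaces $D_i$ by $D_i/B_i$. The RDEs are unchanged when $C,D_1,D_2$ all change sign. Up to this symmetry, the condition in (b) fails exactly in Cases 1 and 2 below, and the conditions in (a) fail exactly in Cases 1–5.

We keep the notation of the proof of Theorem 5. With all integrals taken over $[t,T]$, define
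$$X=e^{\int(a-H)},\qquad V_0=e^{\int C\bar H},\qquad V_1=e^{\int\bar Hc},\qquad V_2=e^{\int Cc},$$
$$(\lambda_1,\bar\lambda_1)=(M_1,\bar M_1)\,e^{2\int H},\qquad(\lambda_2,\bar\lambda_2)=(M_2,\bar M_2)\,e^{\int(A+H)} .$$
Let a dot denote differentiation in the reversed time $r=T-t$. The RDEs are equivalent to the ODE
$$\dot X=(K_1+K_2-\Theta)X,\qquad\dot V_0=C\bar HV_0,\qquad\dot V_1=\bar HcV_1,\qquad\dot V_2=CcV_2, \tag{D.1}$$
with all initial values equal to $1$, where
$$\begin{gathered}\pi_0=\lambda_2V_0,\qquad\zeta_0=\bar\lambda_2,\qquad\pi_i=\lambda_iXV_i,\qquad\zeta_i=\bar\lambda_iX\quad(i=1,2),\\ \Theta=-\rho(\widehat\pi_0+CD_2\pi_0),\qquad\bar H=C+D_2\Theta,\qquad F=\rho\big(1+D_2(D_2-D_1)\pi_0\big),\\ K_1=-F\widehat\pi_1-\rho D_1\pi_1c,\qquad K_2=-\widehat\pi_2-D_2\pi_2c,\qquad c=C+D_1K_1+D_2K_2 .\end{gathered}$$
If $D_2\ne0$, these relations give
$$\dot X/X=(1-D_1/D_2)K_1+(c-\bar H)/D_2. \tag{D.2}$$

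We regard $\lambda_i,\bar\lambda_i$ as inputs to (D.1). They must satisfy $\lambda_i\ge0$ and $\lambda_i+\bar\lambda_i\ge0$, and also $\bar\lambda_i\ge0$ for part (b). For bounded inputs, $\bar H=\rho(C-D_2\widehat\pi_0)$ is bounded uniformly in $V_0>0$, so $V_0$ never degenerates in finite time.

It therefore suffices to find inputs, continuous on some $[0,r_*]$, for which $X\to\infty$ as $r\uparrow r_*$. With $T=r_*$, such inputs define continuous admissible weights. For these weights (7) is solvable, while the maximal solution of (11) has unbounded gains.

Each construction has a final phase, possibly preceded by a preparatory one. The final phase needs only strict inequalities on the state, and its parameter $L$ can be chosen uniformly near the state reached. A jump between the phases can thus be replaced by a convex interpolation over a short interval. This preserves admissibility and moves the state arbitrarily little.

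*Case 1: $0<D_1<D_2$.* Take $\lambda_2=\bar\lambda_1=0$, $\bar\lambda_2=L$ and $\lambda_1=L/V_1$. Then $\pi_1=\zeta_2=LX$, and
$$c=\frac{C-(D_1+D_2)LX}{1+D_1^2LX}$$
is bounded independently of $L$ and $X$. Since $K_2=-LX$ and $\Theta=-L$,
$$\dot X/X=(D_2/D_1-1)LX+L+(c-C)/D_1 .$$
For large $L$, $X$ blows up. As $\bar Hc$ is bounded, $\lambda_1$ has a finite limit.

*Case 2: $0<D_2<D_1$.* Put $Y=XV_2/V_0$. We first arrange that $Y>1+CD_1$. This holds initially if $C<0$.

If $C\ge0$, take $\lambda_2=\bar\lambda_1=0$ and $\bar\lambda_2=\ell$, and choose $\lambda_1$ so that $K_1=1$. Then $c=C+D_1-D_2\ell X$. The required value $\pi_1=-(1+D_1c)^{-1}$ is positive for $X\ge1$ when $\ell$ is large. Now $\dot X=X(1+\ell-\ell X)$, so $X$ increases towards $1+1/\ell$ and $c-\bar H\ge D_1-D_2$. Hence $Y\ge Xe^{C(D_1-D_2)r}$, which eventually exceeds $1+CD_1$.

For the final phase put $\pi^*=[D_2(D_1-D_2)]^{-1}$. Fix a constant $\pi_0\in(0,\pi^*)$ such that $U:=Y\pi_0$ exceeds $\pi^*(1+CD_1)$ at the current state. Then $F=\rho(1-\pi_0/\pi^*)>0$. Take
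$$\lambda_2=\pi_0/V_0,\qquad\bar\lambda_2=\lambda_1=0,\qquad\bar\lambda_1=L\pi_0V_2/(FV_0).$$
This gives $\pi_2=U$, $K_1=-LU$ and $c=[C-(LD_1+D_2)U]/(1+D_2^2U)$. Consequently,
$$\frac{\dot U}U=(1+CD_1)K_1+(1+CD_2)(K_2-\Theta)=LU\,\frac{U/\pi^*-(1+CD_1)}{1+D_2^2U}+O(1),$$
where the remainder is bounded independently of $L$ and $U$. The fraction has a positive lower bound as long as $U$ is at least its initial value. For large $L$ we get $\dot U\ge U^2$, so $U$ blows up. Since $c$ is bounded for fixed $L$, the $V_j$ have positive finite limits. Thus $X\to\infty$, and the inputs have finite limits.

Cases 1 and 2 use only nonnegative weights, as part (b) requires.

*Preparation for Cases 3–5.* Take $\lambda_1=\lambda_2=0$, $\bar\lambda_1=\ell_1/X$ and $\bar\lambda_2=\ell_2$, with constants $\ell_1\ge\ell_2\ge0$. Then $\dot X=X(\ell_2-\ell_1-\ell_2X)$, so $\ell_2X\to0$ and
$$\bar Hc\to(C-D_2\ell_2)(C-D_1\ell_1)\qquad\text{as }r\to\infty .$$
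This limit is negative for large $\ell_1=\ell_2$ in Case 3. It is negative for $\ell_2=0$ and large $\ell_1$ in Cases 4 and 5. So we can make $V_1$ as small as we wish.

*Case 3: $D_1<0<D_2$, or $D_1=0<D_2$ and $C>0$.* Take $\lambda_2=L$, $\bar\lambda_2=0$ and $\bar\lambda_1=-\lambda_1$. Put $U=\pi_2=LXV_2$, and choose $\lambda_1$ so that $K_1=U$. Then
$$c=\frac{C+(D_1-D_2)U}{1+D_2^2U},\qquad\bar H=\frac{C-D_2\pi_0}{1+D_2^2\pi_0}$$
are bounded independently of $L$, and $F\ge1$. The required input is
$$\lambda_1=\frac{LV_2}{F(1-V_1)-\rho D_1V_1c}.$$
If $V_1$ is small enough at the start, independently of $L$, the denominator stays above $1/2$ for one unit of time. By (D.2), $\dot U/U\ge U-\kappa$ with $\kappa$ independent of $L$. For large $L$, $U$ blows up within that time. The $V_j$ have positive finite limits and $c$ converges. Hence $X\to\infty$ and $\lambda_1$ has a finite limit.

*Case 4: $D_1=D_2=D>0$ and $C>0$.* Start from values $X^0$ and $V_1^0<1$, and measure $r$ from this moment. Take $\lambda_2=0$, $\bar\lambda_2=k:=C/D+1/D^2$ and $\lambda_1=-\bar\lambda_1=L>k$. Then $\bar H=-1/D$, and (D.2) gives $XV_1=X^0V_1^0e^{r/D^2}$. Solving for $c$ gives
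$$\dot X=\frac{X[k+(L-k)X]}{1+D^2\pi_1},\qquad\text{so}\qquad\frac d{dr}\frac1X\le-\frac{L-k}{1+D^2LX^0V_1^0e^{r/D^2}} .$$
As $L\to\infty$, the integral of the last fraction over $(0,\infty)$ tends to $1/(X^0V_1^0)>1/X^0$. Thus $X$ blows up in finite time for large $L$.

*Case 5: $D_2=0<D_1$ and $C>0$.* Here $\bar H=C$ throughout, so $V_0\ge1$, and $V_2=V_1<1$ after the preparation. Take $\lambda_1=\bar\lambda_1=0$ and $\lambda_2=-\bar\lambda_2=L$. Then $c=C$, $\dot V_2=C^2V_2$ and
$$\dot X=L(1-V_2)X^2+L(V_0-1)X .$$
For large $L$, $X$ blows up while $V_2$ is still bounded away from $1$.

### C. Necessity for $n\ge2$

Fix any $T$, and take $R_i=1$ and $M_i=0$. Then $P=P_1=P_2=0$, and the RDEs do not involve $C,D_1,D_2$. To decide their solvability we may therefore set $C=D_1=D_2=0$. By Theorem 3, it suffices to find $\bar M_i\ge0$ for which (7) is solvable and this noise-free game has a nonzero equilibrium at $(0,0)$. Indeed, the zero pair is always an equilibrium there.

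Let $\mathcal R$ be the controllable subspace of $(A,B_1)$, and let
$$\mathcal W=\int_0^Te^{A(T-t)}B_2B_2^\top e^{A^\top(T-t)}dt .$$
Choose $\xi_0\in\mathcal R$ and $\ell\in\mathbb R^n$ such that $\eta=\xi_0-\mathcal W\ell$ is not parallel to $B_1$ and $\langle\ell,\eta\rangle>0$. This is possible in each of two cases.

- If $\dim\mathcal R\ge2$, take $\xi_0$ not parallel to $B_1$ and let $\ell$ be a small positive multiple of $\xi_0$.
- If $\dim\mathcal R=1$, take $\xi_0=B_1$. By controllability, the range of $\mathcal W$ is not contained in $\mathcal R$. So there is a small $\ell$ with $\mathcal W\ell\notin\mathcal R$ and $\langle\ell,\eta\rangle>0$.

Set $\bar M_2=\ell\ell^\top/\langle\ell,\eta\rangle$, so that $\bar M_2\eta=\ell$. Then (7) is a classical symmetric Riccati equation and is solvable. Put $v(t)=-B_2^\top e^{A^\top(T-t)}\ell$. This control satisfies (6) along any deterministic trajectory ending at $\eta$.

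Let $\phi$ solve $d\phi/dt=A\phi+B_2v$ with $\phi(T)=\eta$. Theorem 1 with $u=0$ gives $d\phi/dt=H\phi$, so $\phi$ never vanishes. Let $B^\perp(t)$ be the component of $B_1$ orthogonal to $\phi(t)$. It is nonzero on an interval $I$ near $T$. For a continuous scalar function $\varphi$ supported in $I$, put
$$\psi=\phi+\varphi B^\perp,\qquad u=-B_1^\top\psi=-B_1^\top\phi-\varphi|B^\perp|^2 .$$
Controls supported in $I$ reach all of $\mathcal R$. We can thus choose $\varphi$ so that $\int_0^Te^{A(T-t)}B_1u\,dt=\xi_0$. Then $(u,v)$ steers $0$ to $\eta$.

Finally, let $\Phi(t)$ be the transition matrix of $H$ from $t$ to $T$, and put $\ell_1(t)=(\Phi(t)^\top)^{-1}\psi(t)$. Then $\langle\ell_1,\eta\rangle=\langle\psi,\phi\rangle=|\phi|^2>0$. Define
$$\bar M_1(t)=\ell_1(t)\ell_1(t)^\top/\langle\ell_1(t),\eta\rangle\ge0 .$$
The leader's adjoint satisfies $y(t,t)=\Phi(t)^\top\bar M_1(t)\eta=\psi(t)$, so (10) holds. By Theorem 2, $(u,v)$ is an equilibrium at $(0,0)$, and it is nonzero because $\eta\ne0$. ∎
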